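# Optimally predictive linear networks compute a Laplace transform when input correlations are completely monotone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leading model of time cells postulates a bank of leaky integrators with logarithmically spaced forgetting rates. We derive this architecture, and a local form of this spacing, from prediction. We optimize over all stable linear networks of $N$ neurons whose linear readout also sees the present input. Suppose that the input autocorrelation is a positive mixture of more than $N$ decaying exponentials. Then, for any one prediction horizon, every optimal network is equivalent to $N$ leaky integrators with distinct real rates and positive readout weights. If the mixture has a fastest time scale and a regular power-law tail $t^{-\alpha}$, neighboring optimal rates away from the two ends obey $\log(s_{i+1}/s_i)\sim\pi/\sqrt{2\gamma i}$ as $N\to\infty$, where $\gamma=\max(\frac12,\alpha-\frac12)$. For such inputs with $\alpha>1$, networks that maximize total predictive capacity have asymptotically real rates with an explicit distribution.

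## I. Introduction

Hippocampal time cells carry a record of when recent events happened. In the model of Howard and collaborators [1], this record is held by leaky integrators that together sample the Laplace transform of the past. Recorded time constants are roughly evenly spread on a logarithmic axis [2], a version of the Weber–Fechner law.

Hsu and Marzen [3] asked which objective would produce such cells. They found that prediction, unlike memory or redundancy reduction, can give a finite and nonzero forgetting rate for nonoscillatory input, once a feedforward neuron relays the present stimulus. Their evidence for this was numerical and concerned one recurrent neuron. Two questions remain. First, why should an optimal network consist of leaky integrators? A generic linear network can be diagonalized [4], but its eigenvalues may be complex, and a damped oscillator is not a leaky integrator. Second, does prediction produce logarithmic spacing?

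Earlier arguments for logarithmic spacing assume the architecture and use principles such as scale invariance or equal information per scale [5–7]. Song [8] showed that the best $N$-state linear predictor of certain discrete-time long-memory inputs has excess error $e^{-\Theta(\sqrt N)}$, and that real decay rates attain this order. That result does not identify the optimal networks. In approximation theory, best *unweighted* $H^2$ rational approximants to Markov functions are known to have real poles [9]. Prediction, however, weights the error by the input spectrum, which changes the optimality conditions [10]. Poles of near-best uniform approximants cluster at singularities in a tapered way [11], and Darrow [12] recently determined their limiting distribution. Such a distribution does not determine the gaps between neighbors.

For inputs with completely monotone autocorrelation, we answer the first question exactly, at every network size and every single horizon. For power-law inputs we then find the gaps between neighboring optimal rates. Finally, we obtain asymptotic results for predictive capacity summed over all horizons. Section II describes the model, Section III states the results, and the appendices contain the proofs.

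## II. Setup

The input $x(t)$ is stationary, with mean zero and variance one. It need not be Gaussian. Its autocorrelation is *completely monotone*:

$$R(t)=\int_0^\infty e^{-\lambda|t|}\,dF(\lambda),\tag{1}$$

where $F$ is a probability measure on $(0,\infty)$. This describes any superposition of independent overdamped Langevin processes.

We call $x$ a *power-law input with exponent* $\alpha>0$ if, in addition:

- $F$ is supported in a bounded interval $(0,\Lambda]$;
- near zero, $F$ has density $\lambda^{\alpha-1}F_0(\lambda)$, with $F_0$ Lipschitz and $F_0(0)>0$.

Then $R(t)\sim\mathrm{const}\cdot t^{-\alpha}$. The function $1/(1+|t|^\alpha)$ used in Ref. [3] has the same tail, but it is not completely monotone when $\alpha>1$.

### A. Model networks

A *linear reservoir* with $N$ neurons is the stationary solution of

$$\frac{df}{dt}=-Mf+bx.\tag{2}$$

Here $b\in\mathbb R^N$, and $M$ is any real matrix whose eigenvalues $s_1,\dots,s_N$ have positive real parts. We call the $s_i$ *rates* and order them by increasing modulus. Oscillators, feedforward chains and nondiagonalizable networks are all allowed. The Laplace-transform model is the special case

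$$\frac{df_i}{dt}=-s_if_i+x,\qquad 0<s_1<\dots<s_N.\tag{3}$$

As in Ref. [3], one additional neuron relays the present input. A readout is therefore a linear combination $r_0x(t)+\sum_i r_if_i(t)$.

### B. Measures of prediction

Let $m(\tau)$ be the squared correlation between $x(t+\tau)$ and its best readout, so that $1-m(\tau)$ is the mean squared error. The predictive capacity is $PC=\int_0^\infty m(\tau)\,d\tau$. We write $m_\infty(\tau)$ and $PC_\infty$ for the values obtained by linear prediction from the entire past.

We also allow a *target*

$$Y=\int_0^\infty x(t+\tau)\,d\rho(\tau),\tag{4}$$

where $\rho$ is a probability measure on $(0,\infty)$. A point mass gives a single horizon. An exponential density gives a discounted future signal.

## III. Results

### A. Choosing the architecture

**Theorem 1.** *Let $R$ be completely monotone and not a sum of $N$ or fewer exponentials. Fix a target (4). Among linear reservoirs with $N$ neurons, the least mean squared error is attained. Every reservoir that attains it has the following properties.*

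1. *Its $N$ rates are real and distinct, and lie in the convex hull of the support of $F$.*
2. *After a linear change of coordinates, it is the Laplace-transform model (3).*
3. *In those coordinates, the optimal readout weights $r_1,\dots,r_N$ are positive.*

In particular, no network with a complex or repeated rate maximizes $m(\tau)$ at any $\tau>0$. Some hypothesis on the input is needed: for a general rational spectrum, the exact predictor has poles at zeros of the spectrum, and these may be complex.

The proof starts from an identity. Encode the network by the Blaschke product $B(z)=\prod_j(s_j-z)/(s_j+z)$. The input determines a positive measure $\kappa$, and the target determines a positive function $\beta$. Appendix A shows that the error in excess of that of the entire past is

$$\sup_u\left(\|H_Bu\|^2-\|u-\beta\|^2\right),\qquad (H_Bu)(p)=\int\frac{B(z)u(z)}{p+z}\,d\kappa(z).\tag{5}$$

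For a fixed *positive* $u$, minimizing over $B$ is the classical unweighted problem. The difficulty is that nothing in (5) makes the maximizing $u$ positive.

In Appendix B we impose $u\ge\beta$, which can only make a network look better than it is. We then show that the network that looks best gains nothing from this constraint. It follows that no truly optimal network gains from it either, and this supplies the missing positivity.

As an example, take the input $R(t)=\frac12(e^{-\lambda_1|t|}+e^{-\lambda_2|t|})$ of Ref. [3], with $\lambda_1\ne\lambda_2$. Its spectrum vanishes at $\omega^2=-\lambda_1\lambda_2$, so $\kappa$ is a point mass at $\sqrt{\lambda_1\lambda_2}$. This geometric mean is the optimal rate of one neuron at every horizon.

### B. Spacing the forgetting rates

**Theorem 2.** *Fix a power-law input with exponent $\alpha>0$ and a horizon $\tau>0$. Put $\gamma=\max(\frac12,\alpha-\frac12)$. For each $N$, choose any linear reservoir that maximizes $m(\tau)$. As $N\to\infty$,*

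$$m_\infty(\tau)-m(\tau)=\exp\left(-2\pi\sqrt{2\gamma N}+o(\sqrt N)\right).\tag{6}$$

*For every $\delta>0$, uniformly for $\delta N\le i\le(1-\delta)N$,*

$$\log |s_i|=-\pi\sqrt{2/\gamma}\,\left(\sqrt N-\sqrt i\right)+o(\sqrt N),\tag{7}$$

$$\log\frac{s_{i+1}}{s_i}=\frac{\pi}{\sqrt{2\gamma i}}\,\big(1+o(1)\big).\tag{8}$$

Equation (8) is a local Weber–Fechner law. In any block of $o(N)$ consecutive cells in this range, the logarithmic gaps are asymptotically equal. Such a block can span an unbounded number of octaves.

Equation (8) does not follow from (7), whose error term is much larger than a gap. Its proof uses the exact structure behind Theorem 1.

### C. Predicting all horizons at once

For $PC$, one network must serve every horizon, and Theorem 1 does not apply directly. Real rates nevertheless emerge in the limit.

**Theorem 3.** *Fix a power-law input with exponent $\alpha>1$, and now put $\gamma=\alpha-1$.*

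1. *The least deficit over linear reservoirs with $N$ neurons is*
$$PC_\infty-PC=\exp\left(-2\pi\sqrt{2\gamma N}+o(\sqrt N)\right).\tag{9}$$
*The same formula holds for the least deficit over Laplace-transform models.*
2. *Every sequence of linear reservoirs satisfying (9), including every sequence of maximizers, obeys $N^{-1}\sum_i|\arg s_i|\to0$. It also obeys (7), with this $\gamma$ and the same range of $i$.*
3. *If the input is Gaussian, any $N+1$ square-integrable functionals of the past, read out linearly, have deficit at least $\exp(-2\pi\sqrt{2\gamma N}-o(\sqrt N))$.*

For these Gaussian inputs, the last statement shows that nonlinear reservoirs cannot improve the exponent achieved by leaky integrators.

## IV. Discussion

For completely monotone input, the Laplace transform need not be postulated. It is forced by asking a linear network to predict a future value as well as possible. Power-law correlations then force locally geometric rates.

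Theorem 2 also predicts a slow departure from exact logarithmic spacing. In its range, the number of cells per unit of $\log T$ at time constant $T=1/s$ is asymptotic to

$$\frac{\pi\sqrt{2\gamma N}-\gamma\log T}{\pi^2}.$$

The slope depends on the input only through its tail exponent, and does not depend on the horizon. A comparison with recordings would have to account for neuronal noise, which the model omits.

We have not proved that maximizers of total $PC$ have exactly real rates at finite $N$, or that they obey (8). Uniqueness of the optimal rates is also left open.

## Appendix A: The prediction error of a linear reservoir

**Notation.** We work in $L^2$ of the imaginary axis $p=i\omega$, with measure $d\omega/2\pi$, restricted to transforms of real functions. Put $g^\sharp(p)=g(-p)$. Let $H^2$ be the Hardy space of the right half-plane, $H^2_-$ its orthogonal complement, and $P_\pm$ the two projections. For $g\in H^2$ and $z>0$, we have $\langle g,1/(p+z)\rangle=g(z)$.

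For a monic real polynomial $q$ of degree $n$ with zeros $-s_j$ in the open left half-plane, put

$$B=q^\sharp/q,\qquad K_q=\{\ell/q:\deg\ell<n\}=H^2\ominus BH^2.$$

The transfer functions $c^\top(p+M)^{-1}b$ of a reservoir fill exactly $K_q$, where $q$ is the minimal polynomial of $-M$ on the vector $b$. Every $q$ with $n\le N$ occurs.

Let $\mathcal B_N$ be the set of functions $\pm B$ with $n\le N$. It is compact under locally uniform convergence in the right half-plane. The sign will play no role.

For a measure $\varpi$ on $(0,\infty)$, define the Hankel operator $H[\varpi]$ on $H^2$ by $\langle H[\varpi]g,h\rangle=\int gh\,d\varpi$, whenever this form is bounded.

**The spectral factor.** A Stieltjes function has the form $c_0+c_1/p+\int d\mu(\lambda)/(p+\lambda)$, with $c_0,c_1,\mu\ge0$. We use two facts [13]. First, the nonzero Stieltjes functions are exactly the functions

$$\exp\left(c+\int_0^\infty\Big(\frac1{\lambda+p}-\frac1{\lambda+1}\Big)\chi(\lambda)\,d\lambda\right),\qquad 0\le\chi\le1.$$

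Second, their reciprocals have the form (A1) below.

The power spectrum $S(\omega)=\int2\lambda\,dF/(\lambda^2+\omega^2)$ is a Stieltjes function of $\omega^2$. In its exponential representation, change variables from $\lambda$ to $\lambda^2$ and use

$$\frac{2\lambda}{\lambda^2+\omega^2}=\frac1{\lambda+p}+\frac1{\lambda-p}.$$

This gives $S=WW^\sharp$ with $W$ Stieltjes (compare Ref. [14]). The function $W$ has positive real part in the right half-plane, so it is outer. Since $\|W\|=1$, it lies in $H^2$. Hence $W=\int d\mu/(p+\lambda)$ is the Laplace transform of $w(t)=\int e^{-\lambda t}d\mu>0$. Comparing autocorrelations gives $dF=W\,d\mu$. Also,

$$\frac1{W(p)}=a_0+a_1p+\int\Big(\frac1z-\frac1{z+p}\Big)d\nu(z),\qquad\int\frac{d\nu}{z(1+z)}<\infty,\tag{A1}$$

with $a_0,a_1,\nu\ge0$. In particular, $|1/W(p)|\le C(1+|p|)$ when $\operatorname{Re}p\ge0$. Define

$$d\kappa=W\,d\nu,\qquad\phi=W/W^\sharp,\qquad H_B=H[B\kappa].$$

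Analytic continuation gives

$$\frac1{W(p)}=\frac{W(-p)}{\Sigma(p)},\qquad\Sigma(p)=\int\frac{2\lambda\,dF}{\lambda^2-p^2}.\tag{A2}$$

Thus $\kappa$ is supported in the convex hull of the support of $F$. If $\kappa$ has fewer than $N$ support points, then $W$ is rational with at most $N$ poles, and $R$ is a sum of at most $N$ exponentials. Under the hypothesis of Theorem 1, $\kappa$ therefore has at least $N$ support points.

**Lemma 1.** *For $g,h\in H^2$,*

$$\int B\phi gh\,\frac{d\omega}{2\pi}=-\langle H_Bg,h\rangle.\tag{A3}$$

*Consequently $\|H_B\|\le\sigma:=\|H_1\|\le1$. Moreover,*

$$H^2\cap B\phi H^2_-=W(\mathbb R+K_q).\tag{A4}$$

*Proof.* First take $B=1$ and rational $g,h=O(p^{-2})$. Substitute (A1) for $1/W^\sharp$. Fubini's theorem applies because, on the axis,

$$\Big|\frac1z-\frac1{z-p}\Big|\le\frac{2(1+|p|)}{z(1+z)}.$$

The functions $Wgh$ and $pWgh$ lie in $H^1$ and integrate to zero. The function $Wgh/(z-p)$ integrates to $(Wgh)(z)$. This proves (A3) in this case. Since $|\phi|=1$, it also gives $\int g^2d\kappa\le\|g\|^2$. Extend by density, and replace $g$ by $Bg$.

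For (A4), if $\deg\ell\le n$, then $(W\ell/q)/(B\phi)=W^\sharp\ell/q^\sharp$ lies in $H^2_-$. Conversely, suppose $g=B\phi h^\sharp$ with $g,h\in H^2$. Then $qg/W=(qh/W)^\sharp$. This function lies in both $(1+p)^{n+1}H^2$ and $(1-p)^{n+1}H^2_-$. Its inverse Fourier transform is therefore supported at the origin, so it is a polynomial. Membership in $(1+p)^{n+1}L^2$ bounds its degree by $n$. ∎

**The target.** Set the present time to zero. The map $x(t)\mapsto e^{pt}W$ is an isometry. It sends the closed span of the past onto $H^2$, and the readouts onto $W(\mathbb R+K_q)$. The target becomes $y=\int e^{p\tau}W\,d\rho$. We have $P_-y=\beta^\sharp$, where

$$\beta=\int\beta_\tau\,d\rho(\tau),\qquad\beta_\tau(p)=\int_0^\tau w(\tau-t)e^{-pt}\,dt.\tag{A5}$$

Thus $\beta\in H^2$ is positive on $(0,\infty)$, and $\|\beta\|^2$ is the error of prediction from the entire past.

Let $Wr$ be the best readout. Write $e=y-Wr$ for its residual and $\mathcal E(B)=\|e\|^2-\|\beta\|^2$ for its excess error. The next lemma is a counterpart, for reservoirs, of the past–future projection formulas for finite-window predictors [15].

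**Lemma 2.** *Put $e(u)=u^\sharp+B\phi H_Bu$. Then*

$$\mathcal E(B)=\sup_{u\in H^2}\left(\|H_Bu\|^2-\|u-\beta\|^2\right),\tag{A6}$$

*and $e(u_k)\to e$ along every maximizing sequence.*

*Proof.* Let $\mathcal G=B\phi H^2_-$. By (A3), $e(u)$ is the projection of $u^\sharp$ onto $\mathcal G$, and $\|e(u)\|^2=\|u\|^2-\|H_Bu\|^2$. These projections are dense in $\mathcal G\ominus(\mathcal G\cap H^2)$.

We have $y\in\phi H^2_-\subset\mathcal G$, because $e^{p\tau}W^\sharp\in H^2_-$. By (A4), $e$ lies in $\mathcal G\ominus(\mathcal G\cap H^2)$. Also $\langle e,e(u)\rangle=\langle e,u^\sharp\rangle=\langle\beta,u\rangle$. Expanding the square gives

$$\mathcal E(B)-\|e-e(u)\|^2=\|H_Bu\|^2-\|u-\beta\|^2.$$

Both claims follow. ∎

When $\sigma<1$, the supremum is attained at $u=(I-H_B^2)^{-1}\beta$, and

$$\|H_B\beta\|^2\le\mathcal E(B)\le\frac{\|H_B\beta\|^2}{1-\sigma^2}.\tag{A7}$$

## Appendix B: Optimality of leaky integrators

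We first isolate the Gaussian-quadrature argument used in the unweighted problem [9]. If $Q\in K_q$ equals $P/q_1$ in lowest terms, then

$$K_q+QK_q=K_{qq_1}.\tag{B1}$$

Indeed, $P$ is invertible modulo $q_1$. So every polynomial of degree less than $n+\deg q_1$ has the form $q_1\ell_1+P\ell_2$, with $\deg\ell_1,\deg\ell_2<n$.

Fix any open interval $I\subset(0,\infty)$ containing the support of $\kappa$.

**Lemma 3.** *Let $\kappa$ have at least $n=\deg q$ support points. Let $q_1$ divide $q$, and let $Q\in K_{q_1}$. Suppose that*

$$\langle Q,g\rangle\ge\int g\beta\,d\kappa\quad\text{whenever }g\in K_{qq_1}\text{ is nonnegative on }I.\tag{B2}$$

*Then $q_1=q$, the $s_j$ are $n$ distinct points of $I$, and $Q=\sum_jc_j/(p+s_j)$ with every $c_j>0$.*

*Proof.* A nonzero $g$ as in (B2) has at most $n-1$ distinct zeros in $I$. Hence $\langle Q,g\rangle>0$.

Suppose $q_1^\sharp$ has fewer than $n$ sign changes in $I$. Choose $\ell\ne0$ of degree less than $n$ with $q_1^\sharp\ell\ge0$ on $I$. Then $g=(q_1^\sharp/q_1)(\ell/q)$ is nonnegative on $I$ and orthogonal to $K_{q_1}$, a contradiction. This proves the first two claims. For the third, take $g=B^2/(p-s_j)^2$, which gives $\langle Q,g\rangle=c_jB'(s_j)^2$. ∎

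**Proof of Theorem 1.** Let $\mathcal C=\{h\in H^2:h\ge0\text{ on }(0,\infty)\}$, a closed convex cone. For $0<a\le1$, put

$$J_a(B,u)=a\|H_Bu\|^2-\|u-\beta\|^2.$$

Let $\mathcal E_a(B)$ be its supremum over $u\in H^2$, and $\mathcal E_a^+(B)$ its supremum over $u\in\beta+\mathcal C$. Both increase with $a$, and $\mathcal E_a^+\le\mathcal E_a\le\mathcal E_1=\mathcal E$. For fixed $u$, dominated convergence in $L^2(\kappa)$ shows that $J_a$ is continuous on $\mathcal B_N$. Both suprema are therefore lower semicontinuous and attain their minima.

*Step 1: for $a<1$, the constraint is inactive at a minimizer of $\mathcal E_a^+$.* Let $B=q^\sharp/q$ be a minimizer, of degree $n\le N$. The function $J_a$ is strongly concave in $u$, and $H_B$ is smooth in operator norm as a function of the coefficients of $q$. So the constrained maximizer $u$ is unique and continuous in $q$. By the envelope theorem, $\mathcal E_a^+$ is differentiable in $q$, with derivative computed at fixed $u$. Hence $q$ is a stationary point of

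$$\|H_Bu\|^2=\operatorname{dist}^2(H_1u,K_q).$$

Let $Q$ be the projection of $H_1u$ onto $K_q$, with reduced denominator $q_1$. The difference $H_1u-Q$ is orthogonal to $K_q$. By stationarity it is also orthogonal to $Q\,\delta q/q$ for every $\delta q$ of degree less than $n$. By (B1),

$$\langle Q,g\rangle=\int gu\,d\kappa\qquad(g\in K_{qq_1}).$$

Since $u\ge\beta$, Lemma 3 gives $q_1=q$. Taking $g=Bk$ gives

$$\int Bk\,u\,d\kappa=0\qquad(k\in K_q).\tag{B3}$$

For $p>0$, the function $k(z)=(1-B(p)B(z))/(z+p)$ belongs to $K_q$. Substituting it into (B3) yields

$$(H_Bu)(p)=B(p)\int\frac{B(z)^2u(z)}{z+p}\,d\kappa(z).$$

Thus $B\cdot H_Bu\ge0$ on $(0,\infty)$, and so $H_B^2u\in\mathcal C$.

Put $h=u-\beta$. Constrained maximality says that $\langle aH_B^2u-h,h'-h\rangle\le0$ for all $h'\in\mathcal C$. Choosing $h'=aH_B^2u$ gives $h=aH_B^2u$. This is the equation for the unconstrained maximizer. Hence $\mathcal E_a^+(B)=\mathcal E_a(B)$.

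*Step 2: the constraint is inactive at every minimizer of $\mathcal E$.* Let $B_a$ minimize $\mathcal E_a^+$, and let $B_a\to B_*$ along a sequence $a\uparrow1$. For each $a'<1$, Step 1 gives

$$\mathcal E_{a'}(B_*)\le\liminf\mathcal E_a(B_a)=\liminf\mathcal E_a^+(B_a)\le\min\mathcal E_1^+.$$

Taking the supremum over $a'$ shows that $\min\mathcal E\le\min\mathcal E_1^+$. Since $\mathcal E_1^+\le\mathcal E$, every minimizer $B$ of $\mathcal E$ satisfies $\mathcal E_1^+(B)=\mathcal E(B)$.

Fix such a $B$. By Lemma 2, there are $u_k\in\beta+\mathcal C$ with $e(u_k)\to e$.

*Step 3: the minimizer has degree $N$.* If $n<N$, then $\int B^2\beta^2d\kappa>0$. Hence $\mathcal E(B)\ge\|H_B\beta\|^2>0$, and $P_+e\ne0$. The functions $W/(p+s)$, $s>0$, span a dense subspace of $H^2$, because $W$ is outer. One of them is therefore not orthogonal to $e$. Replacing $q$ by $(p+s)q$ lowers the error, a contradiction.

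*Step 4: the rates are real and the weights are positive.* Let $q_1$ be the reduced denominator of the optimal readout $r$. Varying its numerator and $q$, and using (B1), gives

$$e\perp WK_{qq_1}.\tag{B4}$$

Put $Tg=P_+(W^\sharp g)$. In a partial-fraction basis, $T$ is triangular with diagonal entries $W(s_j)\ne0$. It therefore maps each of $K_{q_1}$ and $K_{qq_1}$ bijectively onto itself. It also annihilates constants. Set $Q=Tr\in K_{q_1}$.

Apply $P_+\phi^\sharp$ to $e(u_k)\to y-Wr$. Since $\phi^\sharp y\in H^2_-$, equation (A3) gives

$$H_1u_k-BH_Bu_k\longrightarrow Q.$$

Given $g\in K_{qq_1}$, write $g=T\tilde g$ with $\tilde g\in K_{qq_1}$. By (B4),

$$\langle BH_Bu_k,g\rangle=\langle B\phi H_Bu_k,W\tilde g\rangle=\langle e(u_k),W\tilde g\rangle\longrightarrow0.$$

Consequently

$$\langle Q,g\rangle=\lim_k\int gu_k\,d\kappa\qquad(g\in K_{qq_1}).\tag{B5}$$

Since $u_k\ge\beta$, Lemma 3 applies. The rates are $N$ distinct points of $I$, and $I$ was an arbitrary open interval containing the support of $\kappa$.

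Because $q$ has degree $N$, the vector $b$ has a nonzero component along every eigenvector of $M$. Diagonalizing and rescaling gives (3). Finally, $Q=\sum_j r_jW(s_j)/(p+s_j)$, so every $r_j$ is positive. ∎

## Appendix C: Estimates for power-law input

**Lemma 4.** *For a power-law input, $\sigma<1$. The measure $\kappa$ is finite and supported in $(0,\Lambda]$. Near zero it has a regularly varying density $\kappa'$ of index $\max(\alpha-1,0)$.*

*Proof.* For small $z>0$, the function $\Sigma$ has continuous boundary values with $\operatorname{Im}\Sigma(z+i0)=\pi F'(z)>0$. Stieltjes inversion in (A2) gives

$$\kappa'(z)=\frac{W(z)^2F'(z)}{|\Sigma(z+i0)|^2}.$$

In the integrals for $S$ and $\Sigma$, substitute $\lambda=zt$, using the Lipschitz condition for the principal value at $t=1$. As $z\to0$, both $S(z)$ and $|\Sigma(z+i0)|$ are asymptotic to positive multiples of $z^{\alpha-1}$, $\log(1/z)$ or $1$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.

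Poisson's formula gives

$$\log\frac{W(z)^2}{S(z)}=\frac1\pi\int_{\mathbb R}\log\frac{S(zt)}{S(z)}\,\frac{dt}{1+t^2}.$$

The logarithm in the integrand is bounded by $2|\log|t||$ and tends to a multiple of $\log|t|$, which integrates to zero. So $W(z)^2\sim S(z)$ and $\kappa'\sim cF'/S$. This proves the claims about $\kappa$.

Put $O=(1+p)W$. The weight $|O|^2=(1+\omega^2)S$ is positive and continuous away from zero. It has a positive limit at infinity, and is regularly varying at zero with index in $(-1,0]$. It is therefore a Muckenhoupt $A_2$ weight. For an outer $O$ with $|O|^2\in A_2$, the form $\int(O/O^\sharp)gh\,d\omega/2\pi$ on $H^2$ has norm less than one [16]. Since $\phi=(O/O^\sharp)(1-p)/(1+p)$ and the last factor is inner, $\sigma<1$. ∎

From now on, for a given $\gamma>0$, write

$$A=\pi\sqrt{2\gamma N}.$$

For $B\in\mathcal B_N$ with zeros $s_j=e^{\xi_j+i\theta_j}$, put

$$U(t)=-\log|B(e^t)|=\sum_jG_{\theta_j}(t-\xi_j),\qquad G_\theta(t)=\frac12\log\frac{\cosh t+\cos\theta}{\cosh t-\cos\theta}.$$

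We have $0\le G_\theta\le G_0$. Direct integration at $\theta=0$, followed by differentiation in $\theta$, gives

$$\int_{\mathbb R}G_\theta=\frac{\pi^2}2-\pi|\theta|.\tag{C1}$$

The next lemma counts zeros with Jensen's inequality, a method also used in Ref. [12].

**Lemma 5.** *Let $c\ge1$ and $t_0<0$. Suppose that a sequence $B\in\mathcal B_N$ satisfies*

$$\int_t^{t+1}B(e^{v})^2\,dv\le e^{-cA-\gamma t+o(A)}\quad\text{uniformly for }-cA/\gamma\le t\le t_0.\tag{C2}$$

*Then $c=1$, $\deg B=N-o(N)$, $\sum_j|\theta_j|=o(N)$, and (7) holds. If $t_*/A$ converges to a point of $(-1/\gamma,0)$, there is also a $t=t_*+o(A)$ with*

$$\int_t^{t+1}B(e^v)^2\,dv\ge e^{-A-\gamma t_*-o(A)}.\tag{C3}$$

*Proof.* Jensen's inequality gives

$$\int_t^{t+1}U\ge\tfrac12(cA+\gamma t)-o(A).\tag{C4}$$

Sum over consecutive unit intervals and use (C1):

$$\frac{c^2\pi^2N}2-o(N)\le\int_{\mathbb R}U=\frac{\pi^2}2\deg B-\pi\sum_j|\theta_j|.$$

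This proves the first three claims. It also shows that the total slack in (C4), together with the integral of $U$ outside $[-A/\gamma,0]$, is $o(N)$. Hence

$$\int_{-\infty}^tU=\frac{(A+\gamma t)^2}{4\gamma}+o(N)$$

uniformly on $[-A/\gamma,0]$. The kernels $G_\theta$ have uniformly small tails, so

$$\#\{j:\xi_j\le t\}=N(1+\gamma t/A)^2+o(N).$$

Inverting gives (7). Finally, since the total slack is $o(A^2)$, some unit interval within $o(A)$ of $t_*$ has slack $o(A)$. Jensen's inequality on that interval gives (C3). ∎

Singular-value asymptotics of the following kind go back to Widom [17].

**Lemma 6.** *Let $\varpi$ be a finite positive measure on $(0,\Lambda]$ with density $z^{\gamma+o(1)}$ near zero. If $B\in\mathcal B_N$ and $\|H[B\varpi]\|\le e^{-cA+o(A)}$, then (C2) holds. The singular values $\sigma_j$ of $H[\varpi]$ satisfy*

$$\sigma_{N+1}=\min_{B\in\mathcal B_N}\|H[B\varpi]\|=e^{-A+o(A)}.$$

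*Proof.* The function $g_t(p)=\sqrt{2e^t}/(p+e^t)$ has norm one. Testing against $g_t$ and $Bg_t$ gives

$$\|H[B\varpi]\|\ge\int B^2g_t^2\,d\varpi\ge e^{\gamma t-o(A)}\int_t^{t+1}B(e^v)^2dv$$

in the range of (C2), for a suitable $t_0$. This is the first claim.

For an upper bound on $\sigma_{N+1}$, choose real zeros with $\xi_j=\sqrt A-(1-\sqrt{j/N})A/\gamma$. Near a point $t\in[-(1-\epsilon)A/\gamma,\log\Lambda]$, their gaps are uniformly asymptotic to $\pi^2/(A+\gamma t)$. Riemann sums for truncations of $G_0$ give $U(t)\ge\frac12(A+\gamma t)-o(A)$. Since $U\ge0$ and $\epsilon$ is arbitrary, this holds for all $t\le\log\Lambda$. For $0<\epsilon<\gamma$, the min–max principle on $BH^2$ gives

$$\sigma_{N+1}\le\|H[z^{\epsilon-\gamma}\varpi]\|\sup_{0<z\le\Lambda}B(z)^2z^{\gamma-\epsilon}\le C_\epsilon e^{-A+\epsilon A/\gamma+o(A)}.$$

The operator in the middle is bounded by Hilbert's inequality, because its measure is finite and has bounded density near zero. Letting $\epsilon\to0$ gives the upper bound. In particular, $H[\varpi]$ is compact.

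By the Adamyan–Arov–Krein theorem [18], a compact Hankel operator has a unique best Hankel approximant of rank at most $N$, at distance $\sigma_{N+1}$. Its kernel is $BH^2$ for a Blaschke product of degree at most $N$, which is real here by uniqueness. For this $B$ we get $\|H[B\varpi]\|\le\sigma_{N+1}$. The min–max principle gives the reverse inequality for every $B\in\mathcal B_N$.

Finally, the first claim and Lemma 5 exclude $\sigma_{N+1}\le e^{-cA}$ with $c>1$ along any subsequence. ∎

## Appendix D: Gaps between optimal forgetting rates

We prove Theorem 2. Here $\gamma=\max(\frac12,\alpha-\frac12)$, so $\kappa'$ has index $\gamma-\frac12$. The function $\beta=\beta_\tau$ is continuous and positive on $[0,\Lambda]$.

*Step 1: the error and the overall distribution.* For small $\epsilon>0$, let $k(p)=p^{\epsilon-1/2}/(1+p)\in H^2$. Then $H_B\beta=H[B\beta\kappa/k]\,k$, and $\beta\kappa/k$ has density $z^{\gamma-\epsilon+o(1)}$. Apply Lemma 6 and (A7), and let $\epsilon\to0$. This gives $\min\mathcal E\le e^{-2A+o(A)}$.

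Conversely, for $t\le t_0$ with $t=O(A)$,

$$\mathcal E(B)^{1/2}\ge\langle H_B\beta,Bg_t\rangle\ge e^{\gamma t-o(A)}\int_t^{t+1}B(e^v)^2dv.$$

Lemma 5 now gives (6) and (7). It also shows that optimal $B$ satisfy (C3) and (C4) with $c=1$.

To prove (8), it suffices to consider a sequence of indices with $i/N\to\vartheta^2$, where $0<\vartheta<1$. Put

$$D=\vartheta A/\pi^2.$$

By (7), $A+\gamma\xi_i=\vartheta A+o(A)$. We must show that $D(\xi_{i+1}-\xi_i)\to1$.

*Step 2: an extremal property.* Since $\sigma<1$, the sequence $u_k$ in (B5) converges to the maximizer $u=\beta+h$ of (A6). Thus $h\in\mathcal C$, and (B3) holds. From $h=H_B^2u$ and $\mathcal E=\|H_Bu\|^2-\|h\|^2$, we get $\|h\|^2\le\mathcal E/(1-\sigma^2)$. Also $h(z)\le\|h\|/\sqrt{2z}$. Since $\gamma\ge\frac12$,

$$0\le h(s_ie^t)\le e^{-\vartheta A+o(A)}e^{-t/2}.$$

Let $\eta$ be the measure $u\kappa/(s_i\beta(0)\kappa'(s_i))$, written in the variable $t=\log(z/s_i)$. By regular variation, its density converges locally uniformly to $e^{(\gamma+1/2)t}$. Potter's bounds and the finiteness of $\kappa$ give

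$$\eta([t,t+1])\le C\max\left(e^{t/4},e^{(\gamma+1)t}\right)\qquad(t\in\mathbb R).\tag{D1}$$

Potter's bounds also show that the density is at least $e^{-o(A)}$ when $t=o(A)$.

Define

$$k_j(z)=\frac{B(z)}{B'(s_j)(z-s_j)}\in K_q.$$

If $k\in K_q$ and $k(s_j)=1$, then $(k-k_j)/(z-s_j)\in K_q$. By (B3), $k-k_j$ is orthogonal to $k_j$ in $L^2(\eta)$. Therefore

$$\int k_j^2\,d\eta\le\int k^2\,d\eta\qquad(k\in K_q,\ k(s_j)=1).\tag{D2}$$

Fix an integer $L>\gamma+1$, and let $\mathcal J=\{i+1,\dots,i+L\}$. By (7), $\xi_l-\xi_i=o(A)$ for $l\in\mathcal J$. For any $j$ with $|\xi_j-\xi_i|\le\sqrt A$, use the test function

$$k(z)=\prod_{l\in\mathcal J}\frac{s_j+s_l}{z+s_l}\le e^{o(A)}\min(1,e^{-Lt}).$$

By (D1) and (D2), $\int k_j^2d\eta\le e^{o(A)}$. On the other hand, (C3) with $t_*=\xi_i$ gives

$$\int k_j^2d\eta\ge|s_jB'(s_j)|^{-2}e^{-\vartheta A-o(A)}.$$

Uniformly for these $j$, it follows that

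$$\sum_{l\ne j}G_0(\xi_j-\xi_l)=-\log|2s_jB'(s_j)|\le\tfrac12\vartheta A+o(A).\tag{D3}$$

*Step 3: the density within an octave.* Let $n_N=A^{-1}\sum_l\delta_{\xi_l-\xi_i}$. By (D3), these measures have uniformly bounded mass on unit intervals in $[-\sqrt A,\sqrt A]$. More distant points contribute $o(1)$ to integrals of exponentially decaying kernels. Let $n_\infty$ be a subsequential vague limit.

Truncating $G_0$ in (D3) and passing to the limit gives $G_0*n_\infty\le\vartheta/2$ on the support of $n_\infty$. On each gap in that support, $G_0*n_\infty$ is convex, and it is continuous up to the endpoints by dominated convergence. On an unbounded gap it decreases away from the support. So the inequality holds everywhere.

By (C4), the mean of $G_0*n_\infty$ on each unit interval is at least $\vartheta/2$. Hence $G_0*n_\infty=\vartheta/2$ almost everywhere.

The Fourier transform of $G_0$ is $\pi\tanh(\pi\omega/2)/\omega$, which has no real zeros. By Wiener's theorem, convolution with $G_0$ is injective on bounded functions. Applying this after mollification gives $dn_\infty=(\vartheta/\pi^2)\,dt$. Thus, for every continuous, exponentially decaying kernel $g$,

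$$\sum_lg(t+\xi_i-\xi_l)=D\int_{\mathbb R}g+o(A).\tag{D4}$$

This is uniform for bounded $t$, and over equicontinuous families with a common exponential bound. In particular, $\xi_l-\xi_i\to0$ for $l\in\mathcal J$.

*Step 4: a sharp test function.* The last two steps adapt the use of extremal kernels and entire functions in the theory of orthogonal polynomials [19]. Put $v=\sqrt z$, $v_0=\sqrt{s_i}$, and

$$\Theta(v)=2\sum_{l\notin\mathcal J}\arctan\frac v{\sqrt{s_l}},\qquad V(v)=\frac{\sin(\Theta(v)-\Theta(v_0))}{v-v_0}.$$

Since $e^{i\Theta(v)}=\prod_{l\notin\mathcal J}(\sqrt{s_l}+iv)^2/(s_l+v^2)$, the function

$$\tilde k(z)=\frac{V(v)+V(-v)}{V(v_0)+V(-v_0)}\prod_{l\in\mathcal J}\frac{s_i+s_l}{z+s_l}$$

belongs to $K_q$, and $\tilde k(s_i)=1$. By (D4), uniformly for $|t|\le1$,

$$\frac{d\Theta}{dt}=\sum_{l\notin\mathcal J}\frac1{2\cosh((t+\xi_i-\xi_l)/2)}=\pi D(1+o(1)).$$

Hence $\tilde k(s_ie^{\zeta/D})\to\sin(\pi\zeta)/(\pi\zeta)$ for real $\zeta$.

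For $|t|\le1$ we have $|\tilde k|\le C\min(1,1/(D|t|))$. For $|t|\ge1$ we have $|\tilde k|\le CD^{-1}\min(1,e^{-Lt})$. Dominated convergence and (D1) give $D\int\tilde k^2d\eta\to1$. By (D2),

$$\limsup D\int k_i^2\,d\eta\le1.\tag{D5}$$

*Step 5: the individual gaps.* Put $E_N(\zeta)=k_i(s_ie^{\zeta/D})$. By (D5), the norms of $E_N$ in $L^2(-D,D)$ are bounded.

Apply (D4) to truncations of $G_\theta$. Uniformly on the square $|\operatorname{Re}t|,|\operatorname{Im}t|\le1$, this gives

$$\log|B(s_ie^t)|\le-\tfrac12\vartheta A+\pi D|\operatorname{Im}t|+o(A).$$

With (D3), we obtain $|E_N(Dt)|\le e^{\pi D|\operatorname{Im}t|+o(A)}$ on the boundary of the square.

Fix $\epsilon>0$, and consider

$$E_N(Dt)\exp\left(i(\pi+2\epsilon)Dt-\epsilon Dt^2\right)$$

on the upper half of the square. Its modulus is at most $e^{-\epsilon D+o(A)}$ on the top and vertical sides, and at most $|E_N(Dt)|$ on the bottom. Cauchy's formula and the Cauchy–Schwarz inequality give, for bounded nonreal $\zeta$,

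$$|E_N(\zeta)|\le\left(C|\operatorname{Im}\zeta|^{-1/2}+o(1)\right)e^{(\pi+2\epsilon)|\operatorname{Im}\zeta|}.$$

The lower half-plane follows by conjugation. Averaging over unit discs removes the integrable factor $|\operatorname{Im}\zeta|^{-1/2}$.

The $E_N$ thus form a normal family, and every limit $E$ is entire of exponential type at most $\pi$. We have $E(0)=1$. By (D5) and Fatou's lemma, $\int_{\mathbb R}E^2\le1$. The Paley–Wiener theorem gives

$$1=E(0)=\int_{\mathbb R}E(\zeta)\frac{\sin\pi\zeta}{\pi\zeta}\,d\zeta.$$

This is equality in the Cauchy–Schwarz inequality, so $E(\zeta)=\sin(\pi\zeta)/(\pi\zeta)$.

On bounded sets, the zeros of $E_N$ are the numbers $D(\xi_l-\xi_i)$ with $l\ne i$. Hurwitz's theorem gives $D(\xi_{i+1}-\xi_i)\to1$. Since $D\sim\sqrt{2\gamma i}/\pi$, this is (8). ∎

## Appendix E: Total predictive capacity

We prove Theorem 3. Now $\gamma=\alpha-1>0$, and $W$ is bounded. Each of the measures $\kappa$, $W\kappa$ and $\mu$ satisfies the hypothesis of Lemma 6. In particular, $PC_\infty=\int_0^\infty t\,w(t)^2dt=\|H[\mu]\|_{\rm HS}^2$ is finite, where HS denotes the Hilbert–Schmidt norm.

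Let $\Delta(B)=PC_\infty-PC$. It is the integral of the excess error over $\tau$. By Fatou's lemma it is lower semicontinuous, so it attains its minimum on $\mathcal B_N$.

By (A5), $\langle\beta_\tau,g\rangle$ is the inverse Laplace transform of $Wg$ at time $\tau$. Hence $\int_0^\infty\langle\beta_\tau,g\rangle^2d\tau=\|Wg\|^2$. Summing over an orthonormal basis gives

$$\int_0^\infty\|H_B\beta_\tau\|^2d\tau=\|WH_B\|_{\rm HS}^2.$$

Also $|W|=|W^\sharp|$ on the axis, and $P_+W^\sharp H_B=H[BW\kappa]$. Integrating (A7) therefore yields

$$\|H[BW\kappa]\|^2\le\Delta(B)\le\frac{S(0)}{1-\sigma^2}\,\|H_B\|_{\rm HS}^2.\tag{E1}$$

*Lower bound and rates.* The left inequality and Lemma 6 give $\Delta\ge e^{-2A-o(A)}$. Any sequence satisfying (9) obeys (C2) with $c=1$, so Lemma 5 applies. The $o(N)$ rates that do not appear in $B$ affect neither conclusion of statement 2. This proves that statement.

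*Upper bound.* Choose $B$ from Lemma 6 for the measure $\kappa$. Since $H_B$ is $H_1$ composed with an isometry, its $j$th singular value is at most $\min(\sigma_j,\sigma_{N+1})$. Thus

$$\|H_B\|_{\rm HS}^2\le N\sigma_{N+1}^2+\sum_{j>N}\sigma_j^2=e^{-2A+o(A)}.$$

It remains to achieve this bound with real rates. Let $B\in\mathcal B_N$, of degree $n$, minimize the continuous function

$$\|H_B\|_{\rm HS}^2=\int B(z)g(z)\,d\kappa(z),\qquad g(z)=\int\frac{B(z')\,d\kappa(z')}{(z+z')^2}.$$

The variations of $B$ are $(q\,\delta q^\sharp-q^\sharp\delta q)/q^2$, with $\deg\delta q<n$. Because $q$ and $q^\sharp$ are coprime, these fill the space of functions $z\ell(z^2)/q(z)^2$ with $\deg\ell<n$. Stationarity makes $g$ orthogonal to this space with respect to $\kappa$.

The function $g$ is analytic and not identically zero, and $\kappa$ has positive density on an interval. So $g$ has at least $n$ sign changes on $(0,\infty)$. The kernel $(z+z')^{-2}$ is totally positive, so integration against it cannot increase the number of sign changes [20]. Hence $B$ has $n$ distinct positive zeros and comes from a Laplace-transform model. Adding neurons if $n<N$ cannot hurt. With (E1), this proves statement 1.

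*Nonlinear reservoirs.* For Gaussian input, $x(\tau)$ minus its linear prediction from the entire past is independent of that past. The deficit of $N+1$ centered functionals is therefore the integral over $\tau$ of the squared distance from $P_+(e^{p\tau}W)$ to their span.

These vectors have time-domain kernels $w(t+\tau)$, and so form the columns of $H[\mu]$. By the Eckart–Young theorem and Lemma 6, the deficit is at least

$$\sum_{j>N+1}\sigma_j(H[\mu])^2\ge e^{-2A-o(A)}.$$

This proves statement 3. ∎
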